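# Rare ferromagnetic Erdős–Rényi graphs above the critical temperature: a cascade of hubs and a log-star law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atypical samples of a random graph can have a thermodynamics unlike that of typical ones. We ask how unlikely it is that an Erdős–Rényi graph with $N$ nodes and fixed mean degree $c$ makes the zero-field Ising model ferromagnetic at a positive temperature with $c\tanh\beta J<1$, where typical samples are paramagnetic. We prove that the probability of a magnetization of at least $m$ is $e^{-NI(m)+o(N)}$, for all $m$ outside a countable set. As $m\to0$, we determine $I(m)/m$ up to a vanishing additive error. This ratio diverges, but only as fast as $(\coth\beta J)^{\ln^*(1/m)}$, where $\ln^*x$ counts the logarithms needed to bring $x$ down to one. For small $m$, the ferromagnetic samples contain a small core surrounded by about $\ln^*(1/m)$ generations of hubs. Producing the same small magnetization through the degree distribution alone costs at least a constant times $m\ln(1/m)$. We also deduce that biasing the graphs by their magnetization gives a first-order transition at every such temperature.

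## I. Introduction

The Ising model on a sparse Erdős–Rényi (ER) graph is a basic example of a ferromagnet with quenched disorder. Its typical behavior was obtained by replica and recursion methods [1,2] and later proved [3,4]: for mean degree $c$, there is a spontaneous magnetization exactly when $c\tanh\beta J>1$. Recent work describes the sample-to-sample fluctuations of the free energy [5] and the law of the magnetization at criticality [6].

Exponentially rare graphs have a theory of their own. Rate functions are known for the sizes of connected components [7–9]. In particular, for $c<1$ a component containing a small fraction $m$ of the nodes has rate asymptotic to $(c-1-\ln c)m$ [7]. Bordenave and Caputo [10] proved a large deviation principle for the statistics of all local neighborhoods. For spin systems, there is a cavity method for rare samples [11], and there are large deviation principles for the total spin and the degrees under the annealed Ising measure [12].

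More recently, Guzmán-González, Pérez Castillo and Metz [13] placed the Ising model on ER graphs that exhibit the condensation of degrees found in [14]. They showed that, at a fixed temperature, such graphs can lie in a different magnetic phase from typical ones. In their approach one chooses the structural deviation and computes its magnetic effect. This suggests the inverse question. *If an ER graph is ferromagnetic at a temperature where it should not be, how rare is it, and what has happened to its structure?*

We answer this question for small magnetization. To our knowledge, the only earlier answer concerns the zero-temperature analogue, which is the component problem above. At positive temperature the linear law fails, by a factor that diverges more slowly than every iterated logarithm. The mechanism is a hierarchy of hubs whose depth grows without bound as $m\to0$. The principle of [10] enters our proof that the rate function exists, but it leaves an optimization over laws of infinite trees. We obtain the asymptotics and the structure by a direct argument.

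Section II defines the model. Section III gives the rate function and the resulting first-order transition, and Sec. IV describes the rare samples. Section V lists open problems. Three appendices contain the proofs, which do not use the replica method.

## II. Model definitions

Let $G$ be an ER graph on $N$ nodes, in which each pair is joined independently with probability $c/N$. We write $P$ and $E$ for probability and expectation over $G$. The spins $\sigma_v=\pm1$ have energy $-J\sum_{uv\in G}\sigma_u\sigma_v$ with $J>0$, and $\langle\cdot\rangle$ is the thermal average on a given graph. Throughout the paper we assume

$$t=\tanh\beta J\in(0,1),\qquad 0<ct<1.\tag{1}$$

As there is no external field, we measure the order of a sample by

$$M(G)=\Big\langle\Big(\frac1N\sum_v\sigma_v\Big)^2\Big\rangle^{1/2}.\tag{2}$$

The thermal average has already been taken, so $\{M\ge m\}$ is a set of graphs.

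For a set $S$ of nodes, let $d(v,S)$ be the graph distance to $S$, and let $z_j(S)$ count the nodes at distance exactly $j$. We put

$$\Phi(S)=\sum_v t^{d(v,S)}=\sum_{j\ge0}t^jz_j(S).\tag{3}$$

This is the total magnetization of a forest whose roots $S$ are frozen to $+1$.

Consider the same sum for the root of a Galton–Watson tree with Poisson($c$) offspring. Its cumulant generating function $\psi$ satisfies

$$\psi(\theta)=\theta+c\big(e^{\psi(t\theta)}-1\big),\qquad\theta\ge0,\tag{4}$$

and is obtained by iterating this equation from $\psi(\theta)=\theta$. Such functional equations are classical for branching processes [15]. Under (1), $\psi$ is finite and strictly increasing (Appendix A), so we can define $\Theta(m)$ by

$$\psi(\Theta(m))=\ln(1/m).\tag{5}$$

We write $\ln_j$ for the $j$-fold iterated logarithm and $\ln^*x=\min\{j:\ln_jx\le1\}$. The limit $N\to\infty$ is always taken before $m\to0$. Implicit constants may depend on $c$ and $t$.

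## III. Probability of a ferromagnetic sample

### A. The rate function

**Theorem 1.** *Assume (1). There is a nondecreasing, lower semicontinuous function $I:[0,1]\to[0,\infty]$ with $I(0)=0$ such that, for $0\le m<m'\le1$,*

$$-I(m')\le\liminf_{N\to\infty}\frac{\ln P(M\ge m)}N\le\limsup_{N\to\infty}\frac{\ln P(M\ge m)}N\le-I(m).\tag{6}$$

*In particular, the limit exists and equals $-I(m)$ outside a countable set. As $m\to0$,*

$$\frac{I(m)}m=\Theta(m)+O\Big(\frac1{\ln_3(1/m)}\Big),\qquad \Theta(m)\asymp(\coth\beta J)^{\ln^*(1/m)}.\tag{7}$$

The proof is in Appendix B. Here is a heuristic reason for the form of (7).

An ordered core of very small density is expensive, since each of its edges costs about $\ln(1/m)$. It pays to let each core node polarize many other spins. A node with $D$ extra neighbors costs only about $\ln D$ per neighbor, and each neighbor receives a fraction $t$ of its magnetization. The same saving can then be applied to the neighbors.

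Each new generation thus replaces the cost per node by its logarithm and loses a factor $t$. With $j$ generations, the cost per unit of magnetization is roughly $t^{-j}\ln_{j+1}(1/m)$, which is smallest near $j=\ln^*(1/m)$. The main work is to prove that no other structure does better.

### B. A first-order transition

In analogy with the degree-biased ensemble of [13,14], define

$$P_y(G)=\frac{P(G)\,e^{yNM(G)}}{E\,e^{yNM}},\qquad \mathcal G(y)=\lim_{N\to\infty}\frac1N\ln E\,e^{yNM}.\tag{8}$$

**Corollary 2.** *Assume (1). The limit $\mathcal G(y)$ exists for $y\ge0$, and there are $y_c\in(0,\infty)$ and $m_c>0$ with the following properties.*

- *$\mathcal G(y)=0$ for $0\le y\le y_c$, and $\mathcal G(y)\ge m_c(y-y_c)$ for $y>y_c$.*
- *For $0\le y<y_c$, $M\to0$ in probability under $P_y$.*
- *For $y>y_c$ and every $\eta>0$, $P_y(M\ge m_c-\eta)\to1$.*

*Proof.* Dividing $[0,1]$ into short intervals and using (6) gives $\mathcal G(y)=\max_m[ym-I(m)]$. By (7) and monotonicity, $I(m)/m$ is positive on $(0,1]$, finite for small $m$, and divergent at zero. Being lower semicontinuous, it attains its minimum $y_c$ at some $m_c>0$. This proves the first item.

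For $y<y_c$, Markov's inequality and $\mathcal G(y_c)=0$ give $P_y(M\ge\eta)\le e^{-N(y_c-y)\eta+o(N)}$. For $y>y_c$, they give

$$P_y(M\le m_c-\eta)\le e^{N[(y-y_c)(m_c-\eta)-\mathcal G(y)]+o(N)}\to0.\qquad\square$$

The magnetization therefore jumps as $y$ increases, however close the temperature is to the critical one.

## IV. Structure of the ferromagnetic samples

### A. The cascade of hubs

**Theorem 3.** *Assume (1), and fix $\eta>0$ and an integer $n\ge4$. There is $A=A(\eta,c,t)$ such that the following holds for every sufficiently small $m$. Conditionally on $M\ge m$, with probability tending to one as $N\to\infty$, there is a set $S$ of at most $mN/[\ln(1/m)]^{1/3}$ nodes such that:*

*(a) the correlations are those of a forest rooted in a frozen core,*

$$\sum_{u,v}\big|\langle\sigma_u\sigma_v\rangle-t^{d(u,S)+d(v,S)}\big|\le\eta m^2N^2,\qquad|\Phi(S)-mN|\le\eta mN;$$

*(b) the mean branching numbers are successive logarithms,*

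$$1-\eta\le\frac{z_j(S)/z_{j-1}(S)}{\ln_j(1/m)}\le1+\eta\qquad(4\le j\le n);$$

*(c) the magnetization sits at depth $\ln^*(1/m)$,*

$$\sum_{|j-\ln^*(1/m)|>A}t^jz_j(S)\le\eta mN.$$

The proof is in Appendix C. Although the core sets the orientation of the sample, it contributes a negligible share of the magnetization. Most of the magnetization comes from weakly polarized spins, with local magnetization of order $1/\Theta(m)$.

### B. Comparison with condensation of degrees

In the ensembles of [13], a graph is uniformly random given its degrees. To compare with all ensembles of this kind, let $p$ be any degree distribution with mean $\bar k\in(0,\infty)$. The rate for observing $p$ in an ER graph is [10, Corollary 1.10]

$$\mathcal K(p)=\sum_kp(k)\ln\frac{p(k)}{\pi_{\bar k}(k)}+\frac12\Big(\bar k\ln\frac{\bar k}c-\bar k+c\Big),\tag{9}$$

where $\pi_{\bar k}$ is the Poisson law of mean $\bar k$. The zero-field cavity equation of [1,13] is

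$$x\overset{d}{=}\tanh\sum_{l=1}^k\operatorname{artanh}(tx_l).\tag{10}$$

Here the $x_l\in[0,1]$ are independent copies of $x$, and $k$ has law $(k+1)p(k+1)/\bar k$. The magnetization of a solution is the mean of the right side when $k$ has law $p$ instead.

**Theorem 4.** *Assume (1). If (10) has a solution with magnetization at least $m$, then, uniformly in $p$ as $m\to0$,*

$$\mathcal K(p)\ge\big(\coth\beta J-c-o(1)\big)\,m\ln(1/m).\tag{11}$$

This is also proved in Appendix C. The ratio of (11) to $I(m)$ diverges, so an atypical degree distribution with otherwise random wiring is far from the likeliest cause of weak ferromagnetism.

## V. Final remarks

We have found the cost of a small magnetization above the critical temperature and the structure that achieves it. The corrections in (7) decay extremely slowly, so the log-star growth is unlikely to be visible in simulations. The transition of Corollary 2 occurs at a finite bias, and could be sought with the reweighted Monte Carlo method used in [13,14].

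We have not computed $y_c$ or $m_c$, nor the first three branching numbers of the cascade. The case $ct=1$ is not covered. The opposite question also remains open: what is the likeliest way for an ER graph to be paramagnetic when $ct>1$?

## Appendix A: Preliminary estimates

From now on $L=\ln(1/m)$.

### 1. Correlation inequalities

We use three classical facts about finite ferromagnets in nonnegative fields.

- **Griffiths** [16]. Magnetizations and correlations are nonnegative and increase with all couplings and fields. Also $\langle\sigma_u\sigma_v\rangle\ge\langle\sigma_u\rangle\langle\sigma_v\rangle$.
- **GHS** [17]. One has $\partial^2\langle\sigma_u\rangle/\partial h_v\partial h_w\le0$. In particular, connected correlations decrease with the fields.
- **Fisher** [18]. In zero field, $\langle\sigma_u\sigma_v\rangle\le\sum_\omega t^{|\omega|}$, summed over self-avoiding paths from $u$ to $v$.

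Let $\langle\cdot\rangle^S$ be the average with the spins of $S$ frozen to $+1$, and let $W(S)=\sum_v\langle\sigma_v\rangle^S$. Freezing a spin amounts to an infinite field. Hence $W$ is increasing and, by GHS, submodular, as observed in [19]. We also have

$$t^{d(v,S)}\le\langle\sigma_v\rangle^S\le\sum_\omega t^{|\omega|},\tag{A1}$$

where $\omega$ runs over self-avoiding paths from $S$ to $v$ that do not return to $S$. For the first bound, delete all edges except a shortest path. For the second, contract $S$ to one node and apply Fisher's bound. In particular, $W(S)\ge\Phi(S)$.

The frozen spins act on $G-S$ as nonnegative fields. Griffiths and GHS therefore give

$$\langle\sigma_u\sigma_v\rangle\le\langle\sigma_u\sigma_v\rangle^S\le\langle\sigma_u\rangle^S\langle\sigma_v\rangle^S+\langle\sigma_u\sigma_v\rangle_{G-S},\tag{A2}$$

where the last term is zero if $u$ or $v$ lies in $S$.

### 2. Growth of $\psi$

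Since $ct<1$, iteration of (4) preserves the bound $\psi(\theta)\le2\theta/(1-ct)$ on a small interval $[0,\theta_0]$. Since $t<1$, Eq. (4) then makes $\psi$ finite everywhere. As a cumulant generating function it is smooth and convex, with $\psi'\ge1$. From (4) and $\psi(t\theta)\ge t\theta$ we get, as $\theta\to\infty$,

$$\psi(\theta)\sim ce^{\psi(t\theta)},\qquad\psi'(\theta)\ge(t-o(1))\,\psi(\theta).\tag{A3}$$

Put $B=|\ln c|+1$ and $a_n=\psi(\theta_1t^{-n})$. For large $\theta_1$ we have $a_0\ge10B$ and $|\ln a_{n+1}-a_n|\le B$. The logarithm then maps $[a_{n+1}-2B,a_{n+1}+2B]$ into $[a_n-2B,a_n+2B]$, so $\ln^*a_n=n+O(1)$. Therefore

$$\psi^{-1}(x)\asymp t^{-\ln^*x}\qquad(x\to\infty).\tag{A4}$$

This proves the second part of (7).

Define $\theta_-<\Theta(m)<\theta_+$ by $\psi(\theta_-)=L^{1/4}$ and $\psi(\theta_+)=L^3$. By (A3), $\psi(t^2\theta_\pm)=\ln_2L+O(1)$ and $\psi'(t^2\theta_-)\ge(t-o(1))\ln_2L$. Convexity gives

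$$\theta_+-\theta_-=O(1/\ln_2L).\tag{A5}$$

### 3. Layers around a fixed set

Fix $S$ and reveal its layers one at a time. Given the past,

$$z_{j+1}\sim\mathrm{Bin}\Big(N-\sum_{i\le j}z_i,\;1-(1-c/N)^{z_j}\Big).\tag{A6}$$

The mean is at most $cz_j$. For $\alpha\ge0$, the conditional mean of $e^{\alpha z_{j+1}}$ is thus at most $\exp[cz_j(e^\alpha-1)]$. Applying this from the outermost layer inward shows that, for any sequence $\alpha_j\ge0$,

$$E\,e^{Y_\alpha(S)}\le e^{\alpha_0|S|},\qquad Y_\alpha(S)=\sum_{j\ge0}\big[\alpha_j-c(e^{\alpha_{j+1}}-1)\big]z_j(S).\tag{A7}$$

By (4), the choice $\alpha_j=\psi(t^j\theta)$ gives $Y_\alpha=\theta\Phi$. Neither the layers nor $W(S)$ depend on the edges inside $S$.

### 4. Replacing frozen spins by edges

**Lemma A.** *Fix $\kappa,m_1\in(0,1)$ and an integer $b>1/t$. For a fixed set $S$ of $\lceil\kappa N\rceil$ nodes,*

$$P\Big(M\ge\big(1-\tfrac1{bt}\big)m_1\Big)\ge P\big(W(S)\ge m_1N\big)\,e^{-N\Gamma-o(N)},\qquad\Gamma=\kappa b\ln\frac{2b}{c\kappa}+\frac{c\kappa^2}2.$$

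*Proof.* Condition on the graph $G'$ formed by the edges not inside $S$, and suppose $W(S)\ge m_1N$. By Stirling's formula, $S$ spans exactly $b|S|$ edges with probability at least $e^{-N\Gamma-o(N)}$. Condition on this too, so that these edges are placed uniformly.

Expand their Boltzmann factors as in [20], using $e^{\beta J\sigma\sigma'}\propto1-q+q\mathbf 1_{\sigma=\sigma'}$ with $q=1-e^{-2\beta J}$. Call an edge open when the last term is chosen. In a ferromagnet two spins agree with probability at least $1/2$. Given the other edges, an edge is therefore open with probability at least $q/(2-q)=t$. So the open edges dominate independent percolation with parameter $t$.

Let $S'$ be the largest cluster of that percolation, with ties broken at random. By Griffiths, $N^2M^2$ is at least the percolation average of $W_{G'}(S')^2$. Hence $NM$ is at least the average of $W_{G'}(S')$.

Now average over the edges inside $S$ as well. Given its size, $S'$ is a uniform subset of $S$. It is the giant component of a random graph of mean degree $2bt>1$, so its mean size is at least $(1-1/(2bt)-o(1))|S|$. By submodularity, the mean of $W_{G'}$ over subsets of size $k$ is concave in $k$, and it vanishes at $k=0$.

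The conditional mean of $M$ is thus at least $(1-1/(2bt)-o(1))m_1$. Since $M\le1$, the required event has conditional probability at least $m_1/(2bt)-o(1)$. $\square$

## Appendix B: Derivation of the rate function

In the first three subsections, $m$ is small and fixed, and $N$ is large.

### 1. Lower bound on the probability

Set $\theta=\theta_+$, $\psi_j=\psi(t^j\theta)$, $R=\lceil\sqrt L\rceil$, $b=\lceil L\rceil$ and $m_1=m/(1-1/(bt))$. Define layer densities by

$$\zeta_0=\kappa,\qquad\zeta_j=ce^{\psi_j}\zeta_{j-1}\quad(1\le j\le R),$$

with $\kappa$ chosen so that $\sum_{j<R}t^j\zeta_j=m_1$.

For $j\ge R/2$ we have $\psi_j=O(t^j\theta)=o(1)$. In this range $t^j\zeta_j$ decays geometrically, with ratio at most $\gamma=(1+ct)/2<1$. Consequently

$$\zeta_R\psi_R=O(\theta\gamma^{R/2}m)=O(m/L),\qquad\Sigma:=\sum_{j\le R}\zeta_j\le2t^{-R}m_1,\qquad\Sigma^2=O(m/L).$$

Fix $S$ of size $\lceil\kappa N\rceil$. Apply to (A6) the bound $P(\mathrm{Bin}(n,q)=z)\ge[(n-z)q]^z(1-q)^n/z!$. The event that $z_j=\lceil\zeta_jN\rceil$ for all $j\le R$ then has exponential rate at most

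$$\sum_{j<R}\Big[\zeta_{j+1}\ln\frac{\zeta_{j+1}}{c\zeta_j}-\zeta_{j+1}+c\zeta_j\Big]+O(\Sigma^2).$$

By (4), the bracket equals $\zeta_{j+1}\psi_{j+1}-\zeta_j\psi_j+\theta t^j\zeta_j$. The sum telescopes, and the rate is at most $\theta m_1-\kappa L^3+O(m/L)$.

On this event $W(S)\ge\Phi(S)\ge m_1N$, so Lemma A applies. Maximizing over $\kappa$ gives

$$\kappa b\ln\frac{2b}{c\kappa}-\kappa L^3\le\frac{b^2}ce^{-L^3/b}=O(m^2),$$

and $\kappa\le m_1$ gives $c\kappa^2/2=O(m^2)$. We conclude that

$$\liminf_{N\to\infty}\frac1N\ln P(M\ge m)\ge-m\big[\theta_++O(\theta_+/L)\big].\tag{B1}$$

### 2. Finding a core

Put

$$r=\lceil(\ln L)^2\rceil,\qquad\delta=m/L^3,\qquad k_1=\lceil2\delta N\rceil,\qquad k_2=7rmN/\sqrt L.$$

Call $S$ a *core* if $k_1\le|S|\le k_2$ and $S$ spans at least $|S|-k_1$ edges.

Chernoff's bound with parameter $\ln(N/k)$ shows that, for real $x$,

$$E\,\#\{S:|S|=k,\ S\text{ spans at least }k+x\text{ edges}\}\le e^{(1+c/2)k}(k/N)^x.\tag{B2}$$

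Taking $x=-k_1$, the expected number of cores is at most $\exp(mNL^{-1/3})$. Whether $S$ is a core is independent of its layers. Hence (A7) gives, whenever $\alpha_0\le L^{1/4}$,

$$P\big(\text{some core has }Y_\alpha(S)\ge x\big)\le\exp(mNL^{-1/5}-x).\tag{B3}$$

The next lemma shows that a single core accounts for all the order in the graph.

**Lemma B.** *Except with probability at most $e^{-mN\sqrt L/4}$, there is a core $S$ with*

$$W(S)\le\frac{\Phi(S)}{1-1/L},\qquad\sum_{u,v\notin S}\langle\sigma_u\sigma_v\rangle_{G-S}\le\chi N,\tag{B4}$$

*where $\chi$ does not depend on $N$.*

*Proof.* We build $S$ in three steps and then count paths. The first step resembles the choice of landmarks in [21], and the third is a closure argument of the type used in [22].

*Step 1: removing fast growth.* Fix $s\in(t,1)$ with $cs<1$. Let $\Phi^{(s)}$ and $\psi^{(s)}$ be defined with $s$ in place of $t$. Choose $S_0$ to maximize $\Phi^{(s)}(S)-L^4|S|$. Comparison with the empty set gives $\Phi^{(s)}(S_0)\ge L^4|S_0|$. By (A7),

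$$P(|S_0|\ge\delta N)\le\sum_{k\ge\delta N}\big[(e/\delta)\,e^{\psi^{(s)}(1)-L^4}\big]^k\le2e^{-mNL/2}.$$

Adding any node $w$ to $S_0$ increases $\Phi^{(s)}$ by at most $L^4$. Each node $u$ with $d(u,w)\le n<d(u,S_0)$ contributes at least $s^n(1-s)$ to that increase. Thus every $S\supseteq S_0$ satisfies, for all $w$ and $n\ge0$,

$$\#\{u:d(u,w)\le n<d(u,S)\}\le\frac{L^4s^{-n}}{1-s}.\tag{B5}$$

*Step 2: removing short cycles.* Add to $S_0$ the nodes of a maximal family of node-disjoint cycles of length at most $2r$. The expected number of families of $k$ such cycles is at most $(\sum_{\ell\le2r}c^\ell)^k/k!$. So this step adds more than $\delta N$ nodes only with superexponentially small probability. Then add arbitrary nodes until the set has size $k_1$.

*Step 3: making the neighborhood a forest.* Let $S$ be the current set. Give each node at distance $1,\dots,3r$ from $S$ a parent one step closer to $S$. Suppose two nodes within distance $3r$ of $S$ are joined by an edge that is neither a parent edge nor inside $S$. Add both nodes and all their ancestors to $S$, and repeat.

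Each round adds at most $6r$ nodes and increases the number of spanned edges minus the number of nodes by at least one. After $n_0=\lceil mN/\sqrt L\rceil$ rounds, we would have a set of size $k\le k_2\le mN$ spanning at least $k+n_0/2$ edges. By (B2), this has probability at most $e^{-mN\sqrt L/3}$. Otherwise the procedure stops earlier, at a core $S$. The three failure probabilities add up to at most $e^{-mN\sqrt L/4}$.

*Step 4: counting paths.* We claim that, for $n\le r$, at most $L^4s^{-n}/(1-s)^2$ self-avoiding paths of length $n$ in $G-S$ start at any node $v$. By Step 2, distinct paths have distinct endpoints.

If $d(v,S)>2r$, every endpoint $u$ has $d(u,v)\le n<d(u,S)$, and (B5) applies. If $d(v,S)\le2r$, the path stays in the forest of Step 3. It climbs $i$ steps to an ancestor $w\notin S$ and then descends $n-i$ steps. Its endpoint satisfies $d(u,w)\le n-i<d(u,S)$. Summing (B5) over $i$ proves the claim.

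Give a path $\omega$ the weight $t^{|\omega|}$. The self-avoiding paths of length $r$ in $G-S$ from any node have total weight at most

$$L^4(t/s)^r/(1-s)^2\le1/L.$$

Split a path of positive length in (A1) into an initial piece of length $j\in\{1,\dots,r\}$, followed by pieces of length $r$. By Step 3 there are exactly $z_j$ initial pieces of length $j$. Therefore

$$W(S)\le|S|+\sum_{j=1}^rt^jz_j\sum_{i\ge0}L^{-i}\le\frac{\Phi(S)}{1-1/L}.$$

The same splitting in Fisher's bound on $G-S$ gives the second part of (B4), with $\chi=2rL^4/(1-s)^2$. $\square$

### 3. Upper bound on the probability

For the core of Lemma B, summing (A2) gives $N^2M^2\le W(S)^2+\chi N$. So $M\ge m$ implies

$$\Phi(S)\ge(1-2/L)\,mN.\tag{B6}$$

Apply (B3) with $\alpha_j=\psi(t^j\theta_-)$. By (A4), $\theta_-=o(\sqrt L)$, so the exceptional event of Lemma B is negligible. We obtain

$$\limsup_{N\to\infty}\frac1N\ln P(M\ge m)\le-m\big[\theta_--O(L^{-1/5})\big].\tag{B7}$$

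Once (6) is proved, (B1) bounds $I(m)$ from above. Equation (B7), at values increasing to $m$, bounds it from below. With (A5), this gives (7).

### 4. Existence of the rate function

Let $U(G)$ be the law of $G$ seen from a uniformly chosen root. By [10, Theorems 1.2 and 1.8], $U(G)$ satisfies a large deviation principle at speed $N$ in the local weak topology. Its rate function $\mathcal J$ has compact level sets and is finite only on laws supported on trees.

Let $M_h(G)$ be the magnetization per spin in a uniform field $h>0$. Let $f^0_{h,R}$ and $f^+_{h,R}$ be the root magnetizations in this field on the ball of radius $R$, with the spins at distance $R$ free or frozen to $+1$. Both are bounded local functions, and Griffiths gives

$$\int f^0_{h,R}\,dU\le M_h\le\int f^+_{h,R}\,dU.$$

On a locally finite tree, the two functions have the same limit as $R\to\infty$ [3,4]. Indeed, each child of a node at depth $R$ acts on it as a field $\xi=\beta^{-1}\operatorname{artanh}(t\tanh\beta h)$ if free, and as a field $J$ if frozen. Concavity, from GHS, gives

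$$f^+_{h,R+1}-f^0_{h,R}\le(J/\xi)\,(f^0_{h,R+1}-f^0_{h,R})\to0.$$

Define

$$\mu(\nu)=\inf_{h>0,\,R}\int f^+_{h,R}\,d\nu,\qquad I(m)=\inf\{\mathcal J(\nu):\mu(\nu)\ge m\}.$$

Then $I$ is nondecreasing and $I(0)=0$. It is lower semicontinuous because $\mu$ is upper semicontinuous and $\mathcal J$ has compact level sets.

*Upper bound in (6).* Let $\bar\sigma=N^{-1}\sum_v\sigma_v$. If $M\ge\eta$, the event $\bar\sigma\ge M-\eta$ has zero-field probability at least $\eta^2/2$. In the field $h$, the event $\bar\sigma\le M-2\eta$ therefore has probability at most $2\eta^{-2}e^{-\beta h\eta N}$. It follows that $M_h\ge M-o(1)$, uniformly over graphs.

For each $n$ and all large $N$, the event $M\ge m$ thus places $U(G)$ in the closed set $\{\nu:\int f^+_{1/n,n}\,d\nu\ge m-1/n\}$. These sets decrease to $\{\mu\ge m\}$. By compactness of the level sets, the infima of $\mathcal J$ over them increase to $I(m)$.

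*Lower bound in (6).* Take $m<m_1<m_2<m'$ and a law $\nu$ with $\mu(\nu)\ge m'$ and $\mathcal J(\nu)<\infty$. For every $h>0$ there is $R$ with $\int f^0_{h,R}\,d\nu>m_2$. This is an open condition, so

$$P(M_h>m_2)\ge e^{-N\mathcal J(\nu)-o(N)}.$$

Write $e^{\beta h\sigma}\propto1-q+q\mathbf 1_{\sigma=1}$ with $q=1-e^{-2\beta h}$, and take $h$ small. This expresses the Gibbs measure as a mixture of zero-field measures with frozen sets. Given the status of the other nodes, each node is frozen with probability at most $q$. Hence $NM_h$ is at most $o(N)$ plus the mean of $W$ over sets of size $\lceil2qN\rceil$.

Now $W\le N$, and $P$ is invariant under relabeling. A fixed set $S$ of this size therefore satisfies

$$P(W(S)\ge m_1N)\ge(m_2-m_1-o(1))\,P(M_h>m_2).$$

Apply Lemma A with $\kappa=2q$, and with $b$ so large that $(1-1/(bt))m_1\ge m$. As $h\to0$, the cost $\Gamma$ vanishes. Optimizing over $\nu$ completes the proof of Theorem 1. $\square$

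## Appendix C: Derivations for the structure of rare samples

### 1. Proof of Theorem 3

Set $\theta=\theta_-$, $\psi_j=\psi(t^j\theta)$ and $D_j=ce^{\psi_j}$. By (A3), $D_j\sim\psi_{j-1}\sim\ln_j(1/m)$ for each fixed $j\ge3$. By (A4),

$$j_*:=\Big\lfloor\frac{\ln\theta}{\ln(1/t)}\Big\rfloor=\ln^*(1/m)+O(1).$$

Let $\varepsilon$ be a sufficiently large constant divided by $\ln_2L$. By (B1) and (A5), $P(M\ge m)\ge e^{-(\theta+\varepsilon/2)mN}$ for large $N$. Compare this with Lemma B and (B3). With conditional probability tending to one, there is a core satisfying (B4), (B6) and

$$Y_\alpha(S)\le(\theta+\varepsilon)mN\tag{C1}$$

for all $\alpha$ in any prescribed family of $O(N)$ nonnegative sequences with $\alpha_0\le L^{1/4}$. Its size is at most $k_2\le mN/L^{1/3}$. Equation (B6) also gives $\theta\Phi\ge(\theta-\varepsilon)mN$.

*Part (a).* The choice $\alpha_j=\psi_j$ in (C1) gives $\Phi=(1+o(1))mN$, where $o(1)$ refers to $m\to0$. Both $\langle\sigma_u\sigma_v\rangle$ and $t^{d(u,S)+d(v,S)}$ are bounded by the right side of (A2). By (B4), that bound sums to at most $(1+o(1))m^2N^2$. Each of the two quantities sums to at least $(1-o(1))m^2N^2$. The triangle inequality proves (a).

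*Consecutive layers.* Fix $a\in(0,1)$ with $e^{2a}\le1+\eta$ and $\gamma:=cte^{2a}<1$. Replace $\psi_j$ by $\psi_j\pm a$ at a single index $j\ge1$. The minus sign is allowed for $j\le j_*$, where $\psi_j\ge1$. Then

$$Y_\alpha=\theta\Phi\pm az_j-(e^{\pm a}-1)D_jz_{j-1}.$$

With $\Delta=2\varepsilon mN/a$, Eq. (C1) yields

$$z_j\le e^aD_jz_{j-1}+\Delta\quad(j\ge1),\qquad z_j\ge e^{-a}D_jz_{j-1}-\Delta\quad(1\le j\le j_*).\tag{C2}$$

*Part (b).* We must show that $\Delta$ is negligible in (C2). Take

$$\alpha_j=\psi\big(t^j(\theta+1)\big)\ \ (j\ge5),\qquad\alpha_4=0,\qquad\alpha_j=t^j(\theta+1)+c(e^{\alpha_{j+1}}-1)\ \ (j\le3).$$

By (A4), $\theta$ grows more slowly than every iterated logarithm of $L$, so $\alpha_0\le L^{1/4}$. For this sequence,

$$Y_\alpha=(\theta+1)\Phi-\psi\big(t^4(\theta+1)\big)z_4\ge(\theta+1)\Phi-\psi_3z_4.$$

Equation (C1) gives $\psi_3z_4\ge\Phi-2\varepsilon mN\ge mN/2$. Since $\psi_3\sim\ln_3L$, we have $\Delta=o(z_4)$. By (C2) and induction, $\Delta=o(z_j)$ for $4\le j\le n$. Part (b) now follows from (C2).

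*Part (c).* There is a constant $A_0$ such that $te^aD_j\le\gamma$ for $j\ge j_*+A_0$, and $te^{-a}D_j\ge1/\gamma$ for $j\le j_*-A_0$. In these two ranges, (C2) gives respectively

$$t^jz_j\le\gamma\,t^{j-1}z_{j-1}+t^j\Delta,\qquad t^{j-1}z_{j-1}\le\gamma\,(t^jz_j+t^j\Delta).$$

Each $t^jz_j$ is at most $\Phi\le2mN$. Iterating away from $j_*$ and summing,

$$\sum_{|j-j_*|>A}t^jz_j\le C(\gamma^A+\varepsilon)mN,$$

with $C=C(\eta,c,t)$. Choosing $A$ large and then $m$ small proves (c). $\square$

### 2. Proof of Theorem 4

We may assume $\mathcal K(p)\le\sqrt m$, so that $\bar k\to c$ by (9). Let $\bar x$ be the mean of a solution of (10). Since $\tanh$ is subadditive on $[0,\infty)$, the right side of (10) is at most $\min(1,t\sum_lx_l)$. Therefore $m\le t\bar k\bar x$, and

$$\bar kx\le\sum_kp(k)g(k),\qquad g(k)=k\min\{1,t(k-1)x\},\tag{C3}$$

holds at $x=\bar x$. The right side is concave in $x$ and vanishes at zero. So (C3) also holds at $x=m/(t\bar k)\le\bar x$, which we now fix.

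Let $\eta\in(0,1)$ and $\lambda=(1-\eta)\ln(1/x)$. The variational inequality for relative entropy gives

$$\mathcal K(p)\ge\lambda\bar kx-\sum_k\pi_{\bar k}(k)\big(e^{\lambda g(k)}-1\big).$$

For $k\le x^{-1/3}$ we have $\lambda g(k)=o(1)$. These terms contribute at most $(1+o(1))\lambda tx\bar k^2$ to the sum.

For larger $k$ we have $\lambda g(k)\le(1-\eta)k\ln k$. This is immediate when $k\ge1/x$, and otherwise follows because $(\ln k)/k$ is decreasing. Since $\pi_{\bar k}(k)\le(e\bar k/k)^k$, these terms contribute at most $\sum_{k>x^{-1/3}}(e\bar kk^{-\eta})^k=o(x)$. Hence

$$\mathcal K(p)\ge\lambda\bar kx\,(1-ct-o(1))=(1-\eta-o(1))\,\frac{1-ct}t\,m\ln(1/m).$$

Letting $\eta\to0$ proves (11). $\square$
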